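# Optimal Tradeoffs Between Adaptivity and Quantum Speedup for Exact Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the quantum speedup for exact learning with membership queries depends on adaptivity. Suppose that $\mathcal C\subseteq\{0,1\}^N$ can be learned with $q$ quantum queries arranged in $r$ parallel rounds. For every $2\le r\le q$, and for $N$ at least a fixed polynomial in $q$, we show that the largest possible randomized and deterministic query complexities of $\mathcal C$ are
$$
\Theta\!\left(\frac{rq^2\log N}{\log q}\right)\qquad\text{and}\qquad\Theta(rq^2\log N),
$$
respectively. The recent cubic separations of Arunachalam, Gilani and Mande correspond to $r=q$.

This tradeoff breaks down at $r=1$. Every one-round learner can be simulated with $O(q^{3/2}\log N)$ deterministic queries, improving the $O(q^2\log N)$ bound that follows from Montanaro [IPL'10]. If the queries are not entangled with each other, we obtain the optimal bound $O(q\log N)$. In particular, for exact learning under any fixed distribution, $q$ quantum examples can be replaced by $O(q\log N)$ classical examples.

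## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner must identify an unknown member $c$ of a known *concept class* $\mathcal C\subseteq\{0,1\}^N$. A classical membership query reveals one bit $c_i$, and a quantum query applies $O_c:|i,y\rangle\mapsto|i,y\oplus c_i\rangle$. We write $\mathsf D(\mathcal C)$, $\mathsf R(\mathcal C)$ and $\mathsf Q(\mathcal C)$ for the deterministic, randomized and quantum query complexities. In the last two, the learner must succeed with probability at least $2/3$ on every concept. Throughout, $N\geq2$.

The largest possible gaps between these measures were recently determined.

**Theorem 1.1** ([SG04, ACL+21, AGM26]). *Every class satisfies $\mathsf D=O(\mathsf Q^3\log N)$ and $\mathsf R=O(\mathsf Q^3\log N/\log(2\mathsf Q))$. Each bound is attained by a family of classes with $\mathsf Q\to\infty$.*

The matching families are due to Arunachalam, Gilani and Mande [AGM26], who thereby refuted the conjecture $\mathsf R=O(\mathsf Q^2+\mathsf Q\log N)$ of Atıcı and Servedio [AS05]. Their learners are adaptive in two ways. They first run a long amplitude amplification to find an address, and then read the data stored at that address. This suggests the following question.

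> *How large can the quantum speedup for exact learning be when the learner has only $r$ rounds of queries?*

An *$r$-round learner* is a quantum circuit with $r$ layers of parallel queries, separated by arbitrary unitaries and followed by a measurement. Its cost $q$ is the total number of queries. Rounds have been studied for search [Zal99], for decision problems [JMW17, GSTW24, BDST26], and for particular concept classes [Bel15]. The closest general result for learning concerns one round.

**Theorem 1.2** ([Mon10, Theorem 2]). *If $\mathcal C$ has a one-round learner with $q$ queries, then it has a nonadaptive deterministic learner with $O(q\log|\mathcal C|)$ queries.*

Since $\log|\mathcal C|=O(q\log N)$ [SG04], this gives $\mathsf D(\mathcal C)=O(q^2\log N)$.

**Main results.** Our first result improves this bound polynomially. Call a one-round learner *$b$-entangled* if it has the following form. It draws a classical random seed and splits its query registers into groups of size at most $b$. It prepares each group, together with private ancillas, in a pure state. It then makes all its queries and performs an arbitrary joint measurement, which may depend on the seed. Every one-round learner is $q$-entangled. We call $1$-entangled learners *separable*.

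**Theorem 1.3.** *If $\mathcal C\subseteq\{0,1\}^N$ has a $b$-entangled one-round learner with $q$ queries, then*
$$\mathsf D(\mathcal C)=O(q\sqrt b\,\log N).$$
*The same bound is achieved by a nonadaptive randomized learner.*

A second round already allows a much larger speedup.

**Theorem 1.4.** *There is a constant $K$ such that, for all $2\le r\le q$ and $N\ge q^K$, there are classes $\mathcal C,\mathcal C'\subseteq\{0,1\}^N$ that have $r$-round learners with $O(q)$ queries and satisfy*
$$\mathsf R(\mathcal C)=\Omega\!\left(\frac{rq^2\log N}{\log q}\right),\qquad \mathsf D(\mathcal C')=\Omega(rq^2\log N).$$

These separations are optimal even in a stronger model. A *depth-$r$ hybrid learner* is a classical algorithm that adaptively runs any number of $r$-round circuits, keeping only classical information between them. Its cost is the worst-case total number of queries.

**Theorem 1.5.** *If $\mathcal C\subseteq\{0,1\}^N$ has a depth-$r$ hybrid learner with $q\ge2$ queries, then $\mathsf R(\mathcal C)=O(rq^2\log N/\log q)$ and $\mathsf D(\mathcal C)=O(rq^2\log N)$.*

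For $N\ge q^K$, the largest classical complexities are therefore as follows.

| Quantum learner with $O(q)$ queries | Largest $\mathsf R$ | Largest $\mathsf D$ |
|---|---|---|
| One round, separable | $\Theta(q\log N)$ | $\Theta(q\log N)$ |
| One round, arbitrary | $O(q^{3/2}\log N)$ | $O(q^{3/2}\log N)$ |
| $r$ rounds, $2\le r\le q$ | $\Theta(rq^2\log N/\log q)$ | $\Theta(rq^2\log N)$ |
| Depth-$r$ hybrid, $1\le r\le q$ | $\Theta(rq^2\log N/\log q)$ | $\Theta(rq^2\log N)$ |

We do not know whether the second row is tight. Our best lower bound there is $\Omega(q\log N)$.

The table shows that the separations of Theorem 1.1 require quantum depth proportional to the number of queries. Refuting the Atıcı–Servedio conjecture requires much less. For $r=2$ and $N=2^q$, Theorem 1.4 gives $\mathsf R=\Omega(q^3/\log q)$, whereas the conjectured bound is $O(q^2)$. The learner in this case runs two batches of one-query circuits and uses no amplitude amplification.

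### 1.1 One round: high-level overview

Give each coordinate a weight equal to the expected number of times the quantum learner queries it. The total weight is $q$, and any two concepts differ on a set of weight $\Omega(1)$. Sampling by weight and taking a union bound over all pairs of concepts gives Theorem 1.2.

We show that few concepts can be this close to each other. If the target is near a known concept, then few query registers see a disagreement. Grover search *over the query registers* can find those that do, so a round of $q$ queries can be imitated with far fewer sequential queries. A dimension count, as in [FGGS99], then bounds the number of concepts in every small ball.

Bounds on small balls are a standard route to sample complexity bounds [LeC73, BLL09], and they give our randomized learner directly. The obvious derandomization treats each of the $O(\log q)$ distance scales separately and loses that factor. We avoid the loss with a hitting-set lemma. After one random sample, the sets that were missed, at all scales together, can be handled with half the original weight. The total cost is then a geometric series.

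### 1.2 Two or more rounds: high-level overview

With $r$ rounds and $q$ queries one can search about $L=rq$ locations [Zal99]. A single further round reads $q\log N$ bits by the Bernstein–Vazirani algorithm [BV97]. We make the classical cost the product of these quantities, divided by $\log L$ in the randomized case.

Our classes adapt the hidden-block and hidden-line constructions of [AGM26], the latter of which uses a cheat sheet [ABK16]. We make two main changes. First, we replace the long search by many short independent searches. Each rarely succeeds, but a successful one holds exactly the state needed for Fourier sampling. Second, we generate the marked addresses from a small-bias seed, so that a cheat sheet of $q\log N$ bits supports $\Omega(q\log N/\log L)$ nearly independent addresses.

### 1.3 Other results

#### 1.3.1 A combinatorial upper bound

The classical part of Theorem 1.3 applies to any concept class. We identify $c\oplus c'$ with the set of coordinates where $c$ and $c'$ differ. For $w:[N]\to\mathbb R_{\ge0}$, put $w(A)=\sum_{i\in A}w(i)$ and
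$$B_w(c,d)=\{c'\in\mathcal C: w(c\oplus c')\le d\}.$$
Call $w$ a *packing weight* if $|B_w(c,d)|\le e^d$ for all $c\in\mathcal C$ and $d\ge0$.

**Theorem 1.6.** *Let $|\mathcal C|\ge2$, and let $w$ be a packing weight with $w([N])=W$.*

1. *For every target, its values on $\lceil3W\rceil$ independent samples from $w/W$ determine it with probability at least $2/3$.*
2. *$\mathsf D(\mathcal C)\le240W$.*

#### 1.3.2 Quantum examples

A quantum example under a distribution $\mu$ on $[N]$ is the state $\sum_i\sqrt{\mu(i)}|i,c_i\rangle$ [BJ99].

**Theorem 1.7.** *If $\mathcal C\subseteq\{0,1\}^N$ is exactly learnable with bounded error from $q$ quantum examples under $\mu$, then it is exactly learnable with bounded error from $O(q\log N)$ classical examples under $\mu$.*

Parities show that the factor $\log N$ is necessary. In Section 4 we also show that the simulation in Theorem 1.3 cannot be made both deterministic and nonadaptive.

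## 2 Simulating one round

### 2.1 Counting nearby concepts

We use the following standard consequence of exact Grover search; see [BCWZ99, BHMT02].

**Fact 2.1.** *For $1\le k\le b$, there is a quantum algorithm with $O(\sqrt{bk})$ queries that identifies with certainty every $b$-bit string of Hamming weight at most $k$.*

*Proof.* For $j=k,\dots,1$, run exact Grover search under the assumption that exactly $j$ ones remain undiscovered, and check the position it returns. If at most $j$ ones remain before this step, then at most $j-1$ remain afterwards. The cost is $\sum_{j\le k}O(\sqrt{b/j})=O(\sqrt{bk})$. ∎

Fix a $b$-entangled one-round learner with $q$ queries. For a seed $\omega$, let $w_\omega(i)$ be the expected number of query registers that would show index $i$ if they were measured. Let $w=\mathbb E_\omega w_\omega$, so that $w([N])=q$.

**Lemma 2.2.** *Distinct concepts satisfy $w(c\oplus c')\ge1/36$. Moreover, there is $\Delta=(N+1)^{O(\sqrt b)}$ such that, for all $c\in\mathcal C$ and $\rho>0$,*
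$$|B_w(c,\rho)|\le6\bigl((q+1)\Delta\bigr)^{\lceil24\rho\rceil}.$$

*Proof.* Let $\psi_{\omega,c}$ be the state after the queries, and let $z=c\oplus c'$. The two oracles agree on basis states with no index in $z$. Hence $\|\psi_{\omega,c}-\psi_{\omega,c'}\|\le2\sqrt{w_\omega(z)}$. For $c\ne c'$, the probabilities of outputting $c$ differ by at least $1/3$. By concavity, $1/3\le2\sqrt{w(z)}$, which proves the first claim.

For the second claim, fix $c$ and $\omega$.

*One group.* Consider a group of $b'\le b$ registers, and let $\phi$ be its state after querying $c$. Its state after querying $c\oplus z$ is $\phi^z=O_z^{\otimes b'}\phi$. Let $X_z$ be the number of its indices that lie in $z$ when $\phi$ is measured.

For $1\le k\le b'$, define a circuit $V_{z,k}$ as follows. Controlled on the indices $i_1,\dots,i_{b'}$, run Fact 2.1 coherently on the string $(z_{i_1},\dots,z_{i_{b'}})$. Add its output to the answer bits, and then run it backwards. On basis states with at most $k$ indices in $z$, this circuit acts as $O_z^{\otimes b'}$ and returns its workspace to $|0\rangle$. Put
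$$\phi^{z,k}=(I\otimes\langle0|)V_{z,k}(\phi\otimes|0\rangle),\qquad\phi^{z,0}=\phi.$$
Then, for $0\le k\le b'$,
$$\|\phi^z-\phi^{z,k}\|^2\le4\Pr[X_z>k].\tag{1}$$

The circuit makes $O(\sqrt{bk})$ queries to $z$, so $\phi^{z,k}$ is a vector-valued multilinear polynomial in $z$ of degree $O(\sqrt{bk})$ [BBC+01]. All its values lie in the span of its $(N+1)^{O(\sqrt{bk})}$ coefficients. Therefore the nested spaces
$$\mathcal H_k=\operatorname{span}\{\phi^{z,j}:z\in\{0,1\}^N,\ j\le k\}$$
satisfy $\dim\mathcal H_k\le\Delta^k$ for a suitable $\Delta=(N+1)^{O(\sqrt b)}$. This includes $k=0$, since $\mathcal H_0$ is spanned by $\phi$. By (1), every $\phi^z$ belongs to $\mathcal H_{b'}$.

Define the *level* to be the observable on $\mathcal H_{b'}$ with value $0$ on $\mathcal H_0$ and value $k$ on $\mathcal H_k\cap\mathcal H_{k-1}^\perp$. In the state $\phi^z$, the level exceeds $k$ with probability $\operatorname{dist}(\phi^z,\mathcal H_k)^2$. Summing (1) over $k$ shows that the expected level is at most $4\,\mathbb E X_z$.

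*All groups.* The expected sum of the levels in $\psi_{\omega,c\oplus z}$ is thus at most $4w_\omega(z)$. Set $k=\lceil24\rho\rceil$, and let $\Pi_\omega$ project onto total level at most $k$. There are at most $\binom{q+k}{k}\le(q+1)^k$ ways to assign such levels to the groups, and each contributes dimension at most $\Delta^k$. Together with Markov's inequality, this gives
$$\operatorname{rank}\Pi_\omega\le\bigl((q+1)\Delta\bigr)^k,\qquad\|(I-\Pi_\omega)\psi_{\omega,c\oplus z}\|^2\le\frac{4w_\omega(z)}k.\tag{2}$$

*Counting.* Let $M_{\omega,c'}$ be the measurement operator for output $c'$. For a unit vector $\psi$, a projector $\Pi$ and an operator $0\preceq M\preceq I$,
$$\|M^{1/2}\psi\|^2\le2\operatorname{tr}(\Pi M\Pi)+2\|(I-\Pi)\psi\|^2.$$
Thus every $c'\in B_w(c,\rho)$ satisfies
$$\frac23\le2\,\mathbb E_\omega\operatorname{tr}(\Pi_\omega M_{\omega,c'}\Pi_\omega)+\frac{8\rho}k.$$
The last term is at most $1/3$, so the expected trace is at least $1/6$. Summing over $c'$, and using $\sum_{c'}M_{\omega,c'}\preceq I$ and (2), proves the lemma. ∎

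### 2.2 Randomized upper bound

*Proof of Theorem 1.6(1).* List the concepts by increasing distance from the target, with the target first. By the packing condition, the $j$th concept is at distance at least $\ln j$. It therefore agrees with the target on all samples with probability at most $j^{-3}$. Finally, $\sum_{j\ge2}j^{-3}<1/3$. ∎

### 2.3 Deterministic upper bound

In the next lemma, an adversary walks down a known tree. At each node we must hit a new family of sets, and we may reuse the points chosen earlier.

**Lemma 2.3.** *Consider a finite rooted tree and a number $m$ such that $m_v:=m2^{-\operatorname{depth}(v)}\ge1$ for every node $v$. Suppose that each node has a family $\mathcal F_v$ of subsets of $[N]$ and a weight $w_v:[N]\to\mathbb R_{\ge0}$ with the following properties.*

1. *$|\mathcal F_v|\le e^{m_v}$, and the subtree at $v$ has at most $e^{m_v}$ leaves.*
2. *$w_v(A)\ge m_v$ for every $A\in\mathcal F_v$.*
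3. *$w_v([N])\le2m$, and $w_v\le w_{v'}$ pointwise whenever $v'$ is a child of $v$.*

*Then there are sets $H_v\subseteq[N]$, increasing along every path from the root, such that $|H_v|\le120m$ and $H_v$ meets every member of $\mathcal F_v$.*

*Proof.* We use induction on the height. Draw independent exponential variables $\tau_1,\dots,\tau_N$ with $\Pr[\tau_i>t]=e^{-16t}$, and put
$$S_v=\{i:\tau_i\le w_v(i)\},\qquad\mathcal F'_v=\{A\in\mathcal F_v:A\cap S_v=\emptyset\}.$$
The sets $S_v$ increase along paths.

We define new weights $u_v$ from the root downwards. At $v$, start with $u$ equal to the new weight of the parent, or with $u=0$ at the root. While some $A\in\mathcal F'_v$ has $u(A)<m_v/2$, *raise* the pair $(v,A)$ by setting $u(i)=w_v(i)$ for all $i\in A$. Let $u_v$ be the result.

Since $u\le w_v$ throughout, no weight decreases. Raising $(v,A)$ increases the total weight by more than $m_v/2$, and no pair is raised twice.

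We claim that, with positive probability, the following three events all occur.

* **(a)** $|S_v|\le60m$ for every node $v$.
* **(b)** $\mathcal F'_{\rm root}$ is empty.
* **(c)** $u_v([N])\le m/2$ for every node $v$.

By monotonicity, it suffices to check (a) and (c) at the leaves.

For (a), independence and $\Pr[i\in S_v]\le16w_v(i)$ give $\mathbb E e^{|S_v|}\le e^{32(e-1)m}\le e^{55m}$. Markov's inequality and a union bound over the leaves give failure probability at most $e^{-4m}$.

For (b), each member of $\mathcal F_{\rm root}$ is missed with probability at most $e^{-16m}$. The failure probability is therefore at most $e^{-15m}$.

For (c), fix a leaf. Consider any set $\sigma$ of pairs $(v,A)$ with $v$ on the path to this leaf and $A\in\mathcal F_v$. Define
$$u^\sigma(i)=\max\{w_v(i):(v,A)\in\sigma,\ i\in A\},$$
where the empty maximum is $0$. For fixed $\sigma$, this weight does not depend on $\tau$.

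Suppose that (c) fails at the leaf, and let $\sigma$ be the set of pairs raised along its path. The final weight is then $u^\sigma$. Its total is at least $m/2$ and also at least $\frac12\sum_{(v,A)\in\sigma}m_v$. Hence
$$16\,u^\sigma([N])\ge4m+4\sum_{(v,A)\in\sigma}m_v.\tag{3}$$
Every raised set was missed, so $\tau_i>u^\sigma(i)$ for all $i$. For fixed $\sigma$, this last event has probability $e^{-16u^\sigma([N])}$. A union bound over all $\sigma$ satisfying (3) bounds the failure probability at this leaf by
$$e^{-4m}\prod_v(1+e^{-4m_v})^{|\mathcal F_v|}\le e^{-4m}\exp\Bigl(\sum_ve^{-3m_v}\Bigr)\le2e^{-4m}.$$
Here $v$ ranges over the path, and we used that its values $m_v$, read upwards, are at least $1,2,4,\dots$. Thus (c) fails with probability at most $2e^{-3m}$.

Since $m\geq1$, the three failure probabilities sum to less than $1$. Fix $\tau$ for which (a)–(c) hold, and set $H_{\rm root}=S_{\rm root}$. This proves the lemma for height zero.

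Otherwise, the subtree at each child of the root satisfies the hypotheses with parameter $m/2$, families $\mathcal F'_v$ and weights $2u_v$. Indeed, the numbers $m_v$ are unchanged, hypothesis 2 holds because the raising has stopped, and hypothesis 3 follows from (c). Let $H'_v$ be the sets given by induction, and put $H_v=S_v\cup H'_v$. These sets increase along paths, meet every member of $\mathcal F_v$, and have size at most $60m+120(m/2)=120m$. ∎

*Proof of Theorem 1.6(2).* We have $W\ge\ln|\mathcal C|>1/2$. Put $d_j=W2^{-j}$, and let $J$ be the largest index with $d_J\ge1/2$.

Fix $c_0\in\mathcal C$. Form a tree whose nodes at depth $j\le J$ are the sequences $v=(c_0,\dots,c_j)$ with $c_{i+1}\in B_w(c_i,d_i)$ for all $i<j$. Give such a node the family
$$\mathcal F_v=\{c\oplus c':c,c'\in B_w(c_j,d_j),\ w(c\oplus c')>d_{j+1}\}.$$
Then $|\mathcal F_v|\le e^{2d_j}$, and the subtree at $v$ has at most $\prod_{i\ge j}e^{d_i}=e^{2d_j}$ leaves. Lemma 2.3 therefore applies with $m=2W$ and $w_v=4w$.

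The learner walks down this tree. It maintains the invariant that, on reaching $v=(c_0,\dots,c_j)$, every concept consistent with the answers lies in $B_w(c_j,d_j)$. This holds at the root.

At $v$, the learner queries the coordinates of $H_v$ that it has not yet queried. Any two surviving concepts agree on $H_v$. Their difference is therefore not in $\mathcal F_v$, so their distance is at most $d_{j+1}$.

If $j<J$, the learner takes any survivor as $c_{j+1}$ and moves to that child, which preserves the invariant. If $j=J$, at most $e^{d_{J+1}}<2$ concepts survive, and the target is identified. The sets $H_v$ increase along the path, so the total cost is at most $120m=240W$. ∎

### 2.4 Putting it all together

*Proof of Theorem 1.3.* If $q>N$, query every coordinate. Otherwise apply Lemma 2.2. Balls of radius $\rho<1/36$ are singletons, and for $\rho\ge1/36$ we have $\lceil24\rho\rceil\le60\rho$. Hence $|B_w(c,\rho)|\le e^{\lambda\rho}$ for all $\rho\ge0$, for some
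$$\lambda=O\bigl(\log((q+1)\Delta)\bigr)=O(\sqrt b\log N).$$
Thus $\lambda w$ is a packing weight of total $\lambda q$, and Theorem 1.6 gives both learners. ∎

For $b=1$ and $N\ge q^2$ the bound is tight. The class consisting of $q$ independent parities on $\lfloor\log(N/q)\rfloor$ bits is learned by $q$ separable queries. Classically it needs $\Omega(\log|\mathcal C|)=\Omega(q\log N)$ queries.

## 3 Optimal separations for two or more rounds

### 3.1 Parameters and useful facts

Fix $2\le r\le q$ and an integer $n\ge100\log q$. Identify $\mathbb F=\mathbb F_{2^n}$ with $\mathbb F_2^n$, and write $\langle\cdot,\cdot\rangle$ for the binary inner product. Let $L=2^\ell$ satisfy $64rq\le L<128rq$. Then $8\le\ell\le9\log q$.

**Lemma 3.1.** *Let $X$ be a known set of coordinates. Suppose that the fraction $p$ of ones of the target in $X$ is either zero or lies in $[1/(4L),1/L]$. There is a collection of independent $(r-1)$-round circuits, with $O(q)$ queries in total, such that the following hold.*

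1. *A circuit that reports success holds exactly the uniform superposition over the ones in $X$.*
2. *If $p>0$, at least one circuit reports success with probability at least $7/8$.*

*Proof.* Each circuit starts with the uniform superposition over $X$ and performs $r-2$ Grover iterations. It then queries once more and reports the measured answer bit. All ones have the same amplitude, which gives the first claim.

Let $\theta=\arcsin\sqrt p$. Since $L\ge64r^2$, we have $(2r-3)\theta\le\pi/2$. For $p>0$, the success probability of one circuit is therefore
$$\sin^2((2r-3)\theta)\ge\frac4{\pi^2}(2r-3)^2p\ge\frac{r^2}{40L}.$$
Use $\lceil120L/r^2\rceil$ circuits. They all fail with probability at most $e^{-3}<1/8$, and they make $O(L/r)=O(q)$ queries. ∎

The next lemma extends [AGM26, Lemma 2.9] from exact to approximate independence, using the same expansion of a decision tree. A *$j$-conjunction* is the indicator of $j$ conditions $g(y_i)=z_i$ at distinct points $y_i$.

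**Lemma 3.2.** *Let $1\le k\le T$, and let $g:\mathbb F\to\{0,1\}^\ell$ be a random function. Suppose that every $j$-conjunction with $j\le k$ has expectation within $L^{-k}$ of $L^{-j}$. Then a decision tree of depth $T$ with queries "is $g(y)=z$?" distinguishes $g$ from a uniformly random function with advantage at most $2(2eT/(kL))^k$.*

*Proof.* We show by induction on $k\geq0$, for trees of any depth $T$, that the output $h\in\{0,1\}$ is a signed sum of

* at most $2^j\binom Tj$ terms that are $j$-conjunctions, for each $j<k$, and
* at most $2^k\binom Tk$ terms that are products of a $k$-conjunction and a $\{0,1\}$-valued function,

where the conjunctions involve only points queried by the tree. The case $k=0$ is trivial.

Let $(y_i,z_i)$ be the $i$th query on the path with all answers "no". Let $h_i^1$ and $h_i^0$ be the subtrees following its two answers, and let $h_*$ be the output at the end of the path. Then
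$$h=h_*+\sum_i\mathbf 1[g(y_i)=z_i]\,(h_i^1-h_i^0).$$
In the $i$th summand we may hardwire the answers to all queries at $y_i$. Apply the induction hypothesis for $k-1$ to the resulting subtrees, which have depth at most $T-i$. The claimed counts follow from $\sum_{i=1}^T\binom{T-i}{j-1}=\binom Tj$.

When $k\le T$, there are at most $(2eT/k)^k$ terms in all. The expectation of a term of the first kind changes by at most $L^{-k}$ between the two distributions. A term of the second kind has expectation in $[0,2L^{-k}]$ under both. Summing proves the lemma. ∎

### 3.2 Deterministic separation

**The concept class.** For $t\in[L]$ and a polynomial $a\in\mathbb F[X]$ of degree less than $q$, define
$$c'_{t,a}(t',u,x)=\mathbf 1[t'=t]\,\langle x,a(u)\rangle,\qquad(t',u,x)\in[L]\times\mathbb F\times\mathbb F.$$
Let $\mathcal C'$ be the set of these concepts. Taking $a=0$ gives the zero concept.

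**Quantum upper bound.** A nonzero $a$ has fewer than $q\le|\mathbb F|/2$ roots. The fraction of ones in $c'_{t,a}$ therefore lies in $[1/(4L),1/(2L)]$.

Apply Lemma 3.1 to the whole domain. If no circuit succeeds, output the zero concept. Otherwise, measuring a successful circuit reveals $t$. In round $r$, run Bernstein–Vazirani on $x\mapsto\langle x,a(u)\rangle$ for $q$ distinct values of $u$ in parallel, and interpolate $a$. This uses $O(q)$ queries and succeeds with probability at least $7/8$.

**Deterministic lower bound.** Suppose that a learner makes fewer than $Lqn$ queries on the zero concept. Then some block $t$ receives fewer than $qn$ queries. The answers of $c'_{t,a}$ to these queries are $\mathbb F_2$-linear functionals of $a$, and $a$ ranges over a space of dimension $qn$. Some nonzero $a$ makes them all vanish. The learner cannot distinguish this $c'_{t,a}$ from zero, so
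$$\mathsf D(\mathcal C')\ge Lqn=\Omega(rq^2n).\tag{4}$$

### 3.3 Randomized separation

**The concept class.** For all $B$ and $m$, Alon, Goldreich, Håstad and Peralta [AGHP92] give a map $\{0,1\}^{2m}\to\{0,1\}^B$ under which, for a uniform seed, every nonempty parity has bias at most $B/2^m$. Take $m=2qn$ and $B=\ell2^n$. Regard a seed as $a=(a_1,\dots,a_{4q})\in\mathbb F^{4q}$, and regard its image as the table of a function $g_a:\mathbb F\to\{0,1\}^\ell$.

The bias is at most $2^{-qn}$, and a conjunction has Fourier $\ell_1$-norm one. Hence every $j$-conjunction has expectation within $2^{-qn}$ of $L^{-j}$.

Let $\kappa(a)=\Pr_{y,y'}[g_a(y)=g_a(y')]$ for independent uniform $y,y'\in\mathbb F$, and call $a$ *balanced* if $\kappa(a)\le1/8$. Since
$$\mathbb E_a\kappa(a)\le2^{-n}+L\,(L^{-2}+2^{-qn})\le\frac2L\le\frac1{128},$$
at least $15/16$ of the seeds are balanced.

For a seed $a$ and a slope $s\in\mathbb F$, define
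$$
\begin{aligned}
c_{a,s}(\mathsf{blk},x,y,z)&=\mathbf 1[z=g_a(y+xs)],&&x,y\in\mathbb F,\ z\in\{0,1\}^\ell,\\
c_{a,s}(\mathsf{sheet},u,j,x)&=\mathbf 1[u=s]\,\langle x,a_j\rangle,&&u,x\in\mathbb F,\ j\in[4q].
\end{aligned}
$$
Let $\mathcal C$ consist of all $c_{a,s}$ with $a$ balanced.

**Quantum upper bound.** Exactly a $1/L$ fraction of the block part consists of ones. Apply Lemma 3.1 to this part. A successful circuit holds the state
$$2^{-n}\sum_{x,y}|x,y,g_a(y+xs)\rangle.$$
Each circuit applies Hadamard gates to the first two registers and measures. In a successful circuit, the amplitude of $|\alpha,\beta,z\rangle$ is
$$4^{-n}\sum_x(-1)^{\langle\alpha,x\rangle+\langle\beta,xs\rangle}\sum_{u:g_a(u)=z}(-1)^{\langle\beta,u\rangle}.$$
Thus the outcome satisfies $\langle\alpha,x\rangle=\langle\beta,xs\rangle$ for all $x$, and $\Pr[\beta=0]=\kappa(a)\le1/8$.

When $\beta\ne0$, these equations determine $s$. Indeed, a second solution $s'$ would make $\beta$ orthogonal to $(s-s')\mathbb F=\mathbb F$.

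The first successful circuit therefore gives $s$ with overall probability at least $3/4$. In round $r$, the learner reads $a$ from sheet $s$ using $4q$ parallel Bernstein–Vazirani queries. It outputs $(a,s)$ with probability at least $3/4$, which also shows that distinct pairs define distinct concepts of $\mathcal C$.

**Randomized lower bound.** Put $k=\lfloor qn/\ell\rfloor$ and $T=\lfloor kL/20\rfloor$. Our choice of parameters gives
$$22\le k\le T\le q^3n,\qquad2^{-qn}\le L^{-k},\qquad T^2/2^n<1/100.$$

Suppose that a randomized learner for $\mathcal C$ makes at most $T$ queries. Run it on $c_{a,s}$ for uniform $a$ and $s$, including unbalanced seeds. Let $E$ be the event that it queries sheet $s$ or outputs a concept with slope $s$. Then $\Pr[E]\ge\frac{15}{16}\cdot\frac23=\frac58$, and we fix its coins so that this remains true. We follow the three hybrids of [AGM26].

*Hybrid 1.* Answer all sheet queries with zero. The execution is unchanged up to the first query to sheet $s$, so $\Pr[E]$ is unchanged.

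*Hybrid 2.* Replace $g_a$ by a uniformly random function. For each fixed $s$, the indicator of $E$ is computed by a tree of the kind in Lemma 3.2. Hence $\Pr[E]$ changes by at most $2(e/10)^k<1/100$.

*Hybrid 3.* Give every block $(x,y)$ its own independent uniform marked address. This experiment can be coupled with the previous one until two distinct queried blocks satisfy $y+xs=y'+x's$. In Hybrid 3 the transcript is independent of $s$, and each pair of distinct blocks satisfies this equation for at most one $s$. Hence $\Pr[E]$ changes by at most $\binom T2/2^n$.

In Hybrid 3, the learner names at most $T+1$ slopes, all independently of $s$. Thus $\Pr[E]\le(T+1)/2^n$ there. Combining the bounds gives $5/8\le1/100+T^2/2^n<1/50$, a contradiction. Therefore
$$\mathsf R(\mathcal C)>T=\Omega\!\left(\frac{rq^2n}{\log q}\right).\tag{5}$$

### 3.4 Putting it all together

*Proof of Theorem 1.4.* Take $K=303$ and $n=\lfloor(\log N)/3\rfloor$, so that $n\ge100\log q$. Both classes use at most $(L+4q)4^n\le N$ coordinates, and we pad the remaining coordinates with zeros. Deferring measurements turns each learner into a single $r$-round circuit. The lower bounds are (4) and (5). ∎

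Before the measurements are deferred, both learners are hybrid learners of depth $r-1$. This gives the lower bounds in the last row of the table.

### 3.5 The matching simulation

We use the fractional extended teaching dimension $\operatorname{fETD}(\mathcal C)$ of [AGM26]. It is the least $F$ such that, for every $h\in\{0,1\}^N$, some nonnegative weight $w$ of total at most $F$ satisfies $w(c\oplus h)\ge1$ for all but at most one $c\in\mathcal C$. By [AGM26, Section 4.2] and the splitting algorithm of [SG04],
$$\mathsf R(\mathcal C)=O\!\left(\frac{F\log|\mathcal C|}{\log(1+F)}\right),\qquad\mathsf D(\mathcal C)=O(F\log|\mathcal C|).\tag{6}$$
We bound $F$ by the hybrid method [BBBV97], in line with the known bounds for parallel and hybrid search [Zal99, SZ19].

*Proof of Theorem 1.5.* Since $\log|\mathcal C|=O(q\log N)$, by (6) it suffices to show that $F=O(rq)$.

View the learner as a tree whose nodes are circuits and whose edges are measurement outcomes. Coin tosses count as circuits without queries. Let $P_c$ be the distribution on leaves for oracle $c$, and fix $h\in\{0,1\}^N$.

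Run the circuit at node $v$ on $h$. Let $u_{v,j}(i)$ be the expected number of its query registers with index $i$ in round $j$, and let $u_v=\sum_ju_{v,j}$. For $z=c\oplus h$, changing the oracle one round at a time shows that the final states on $c$ and $h$ are at distance at most
$$\sum_{j\le r}2\sqrt{u_{v,j}(z)}\le2\sqrt{r\,u_v(z)}.$$
The two outcome distributions $p,p'$ of this circuit therefore have affinity $\sum_o\sqrt{p(o)p'(o)}\ge1-2r\,u_v(z)$.

Let $w$ be the expected sum of the $u_v$ along the learner's path on $h$. It does not depend on $c$, and $w([N])\le q$.

Put $\eta=1/1250$. Call a node *late* if the sum of $2r\,u_v(z)$ over it and its ancestors exceeds $\eta$. Let $P'$ be the distribution on leaves when the oracle is $h$ at late nodes and $c$ at all other nodes.

By induction from the leaves, using $(1-x)(1-y)\ge1-x-y$, the affinity of $P'$ and $P_h$ is at least $1-\eta$. Hence $d_{\rm TV}(P',P_h)\le\sqrt{2\eta}=0.04$.

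By Markov's inequality, $P_h$ reaches a late node with probability at most $2500r\,w(z)$. So $P'$ does so with probability at most $0.04+2500r\,w(z)$. The processes $P'$ and $P_c$ agree until that happens, which gives
$$d_{\rm TV}(P_c,P_h)\le0.08+2500r\,w(c\oplus h).$$

Distinct concepts satisfy $d_{\rm TV}(P_c,P_{c'})\ge1/3$, so at most one concept has $d_{\rm TV}(P_c,P_h)<1/6$. Every other concept has $w(c\oplus h)\ge1/(40000r)$. Scaling $w$ gives $F\le40000rq$. ∎

## 4 Further results

### 4.1 Quantum examples

*Proof of Theorem 1.7.* A quantum example is obtained by one query on $\sum_i\sqrt{\mu(i)}|i,0\rangle$. The learner is therefore a separable one-round learner with $w=q\mu$.

In the proof of Lemma 2.2, all groups now have the same spaces $\mathcal H_0\subseteq\mathcal H_1$, and every state after the queries is invariant under permutations of the groups. We may thus restrict $\Pi_\omega$ to the symmetric subspace. Its range then has a basis indexed by multisets of at most $k$ basis vectors of $\mathcal H_1\cap\mathcal H_0^\perp$, so its rank is at most $\Delta^k$.

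This removes the factor $q+1$ from Lemma 2.2. As in Section 2.4, $\lambda q\mu$ is a packing weight for some $\lambda=O(\log N)$, now with no restriction on $q$. The samples used in Theorem 1.6(1) are exactly classical examples under $\mu$. ∎

### 4.2 The simulation needs randomness or adaptivity

For the deterministic nonadaptive simulations considered in Theorem 1.2, the bound $O(q^2\log N)$ cannot be improved.

**Proposition 4.1.** *For $q\ge2$ and $N\ge q^K$, there is a class that has a separable one-round learner with $O(q)$ queries, but for which every nonadaptive deterministic learner needs $\Omega(q^2\log N)$ queries.*

*Proof.* Take $n=\lfloor(\log N)/3\rfloor$ and blocks $0,\dots,q$, each indexed by $\mathbb F\times\mathbb F$. A concept is specified by $t\in\{0,\dots,q\}$ and a polynomial $a$ of degree less than $q$. It equals $(u,x)\mapsto\langle x,a(u)\rangle$ on blocks $0$ and $t$, and it is zero elsewhere.

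The quantum learner recovers $a$ from block $0$ with $q$ Bernstein–Vazirani queries. In the same round, it queries four random coordinates in every other block. If $a\ne0$ and $t\ne0$, it sees a one in block $t$ with probability at least $1-(3/4)^4>2/3$. If it sees no ones in these blocks, it takes $t=0$.

Now suppose that a fixed query set has fewer than $qn$ coordinates in some block $t\ge1$. Some nonzero $a$ gives answer zero on all of them, so the concepts $(t,a)$ and $(0,a)$ receive the same answers. Hence at least $q^2n$ queries are needed. ∎
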